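# Tangent sets and sharp error bounds for gradient constraints in Sobolev spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be the set of maps with $|\nabla u|\le 1$ in a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$. We assume that $\Omega$ is convex, or else that $\Omega$ satisfies a uniform exterior ball condition and the maps are scalar and vanish on $\partial\Omega$. For $1\le p<\infty$ we bound the $W^{1,p}$ distance from $u$ to $K$ by $E+CE^\theta$, where $E=\|(|\nabla u|-1)_+\|_p$ and $\theta=\min\{2/3,\ p/(2p-1)\}$. This exponent is optimal. For $1<p<\infty$, pointwise linearization of the constraint gives the tangent cone in $W^{1,p}$ at every $u$ with $|\nabla u|=1$ a.e. if and only if $p=2$. In $H^1$ we also obtain the tangent cone at an arbitrary point as a closure, the second tangent set for Lipschitz critical directions when $|\nabla u|=1$ a.e., and a penalization rate for every load in $H^{-1}$.

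**Key-words:** tangent cone, second order tangent sets, error bound, elastoplastic torsion

## 1 Introduction

Pointwise bounds on the gradient arise in plasticity, in control with state constraints and in shape optimization. The model case is the torsion of an elastoplastic rod, whose stress function solves

$$u\in K_1:\qquad \int_\Omega\nabla u\cdot\nabla(z-u)\ge\langle f,z-u\rangle\quad\forall z\in K_1 .$$

Here $K_1=\{u\in H^1_0(\Omega)\mid|\nabla u|\le1\text{ a.e.}\}$. The solution is a metric projection in $H_0^1$. Its approximation and its sensitivity therefore depend on the geometry of $K_1$ in the energy norm; see [4], [7], [9].

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain. We normalize Lebesgue measure so that $|\Omega|=1$. Maps take values in $\mathbb R^m$, and matrices carry the Euclidean scalar product. Besides $K_1$ we consider $B=\{u\in W^{1,\infty}(\Omega)\mid|\nabla u|\le1\text{ a.e.}\}$. Unless stated otherwise, we work in one of two settings:

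- **(a)** $\Omega$ is convex, $m\ge1$, and $K=B$ or $K=K_1$.
- **(b)** $\Omega$ has an exterior ball of fixed radius $R_0$ at each boundary point, $m=1$, and $K=K_1$.

Let $X_p=W^{1,p}$ if $K=B$, and $X_p=W^{1,p}_0$ if $K=K_1$. For $u\in X_p$ put

$$\operatorname{dist}_p(u,K)=\inf_{z\in K}\|\nabla(u-z)\|_p,\qquad E_p(u)=\|(|\nabla u|-1)_+\|_p .$$

For $u\in K$, the tangent cone $T'_p(u)$ consists of the $v\in X_p$ with $\operatorname{dist}_p(u+tv,K)=o(t)$ as $t\downarrow0$. The second tangent set $T''_p(u,v)$ consists of the $w\in X_p$ with $\operatorname{dist}_p(u+tv+\frac{t^2}2w,K)=o(t^2)$. We write

$$q=1-|\nabla u|^2,\qquad Q_n=\{q\le1/n\},\qquad Z=\{q=0\},$$

and define the linearized cone

$$\mathcal L_p(u)=\{v\in X_p\mid\nabla u\cdot\nabla v\le0\text{ a.e. on }Z\}.$$

Bednarczuk, Pierre, Rouy and Sokołowski computed the tangent cone in the Lipschitz norm.

**Proposition 1.1** ([1], Theorems 2.1 and 2.2). *Let $m=1$ and $u\in B$. The tangent cone to $B$ at $u$ in $W^{1,\infty}$ is the set of $v\in W^{1,\infty}$ with $\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|_\infty\to0$.*

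They also treat second tangent sets in that norm. Their proofs rest on a dilation: $u/(1+E_\infty(u))$ is admissible. This gives a linear error bound, the kind of regularity on which the chain rule for tangent sets is based [5].

For finite $p$ the set $K$ has empty interior, and dilation alone is of no use. The closest earlier result we know is Müller's sharp form [10] of Zhang's truncation theorem [11]. It modifies a sequence whose gradients approach a compact convex set in $L^1$, on sets of vanishing measure, so that they approach it uniformly. The quantitative loss in that argument grows with $N$.

Our aim is to find what replaces the linear error bound for finite $p$, and which part of the tangent calculus survives. There are two main results.

1. For $1\le p<\infty$,
$$\operatorname{dist}_p(u,K)\le E_p(u)+C\,E_p(u)^{\theta(p)},\qquad\theta(p)=\min\Big\{\frac23,\frac p{2p-1}\Big\},$$
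with $C=5$ in setting (a). The exponent is optimal for every $p$ and every $N\ge2$ (Theorems 3.1 and 3.2). Thus $\theta(p)$ is the best order of Hölder metric subregularity [8] valid at all points of $K$.
2. For $1<p<\infty$, the identity $T'_p(u)=\mathcal L_p(u)$ holds at every $u\in K$ with $|\nabla u|=1$ a.e. if and only if $p=2$ (Theorem 5.3). No further regularity of $u$ is assumed.

At a general point, $T_2'(u)$ is the closure of the set of $H^1$ directions satisfying the condition of Proposition 1.1 (Theorem 4.1). It equals $\mathcal L_2(u)$ if $\exp(q^{-\alpha})$ is integrable on $\{q>0\}$ with $\alpha=1$. For each $\alpha<1/2$ this implication fails. We leave the range $1/2\le\alpha<1$ open.

## 2 The distance to $K$ in $H^1$

We estimate the distance in $H^1$ by projecting in $L^2$. This projection has two useful properties. The first is that it moves a map only where the constraint is saturated.

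**Proposition 2.1** *Let $v\in K$, and let $w$ be bounded and continuous with $\int w\cdot(z-v)\le0$ for all $z\in K$. Then $|\nabla v|=1$ a.e. on $\{w\ne0\}$.*

**Proof.** Suppose that $v$ is differentiable at a point, say $0$, with $|\nabla v(0)|=1-\delta<1$ and $b=w(0)\ne0$. Put $k=N+2$ and $\ell(x)=v(0)+\nabla v(0)x$. Choose a ball $B_{2\rho}\Subset\Omega$ centred at $0$ on which $|v-\ell|\le\delta|x|/k$. Take $\eta\in C_c^\infty(B_{2\rho})$ with $0\le\eta\le1$ and $\eta=1$ on $B_\rho$. For small $r>0$ set

$$\chi_r=\eta\,(1+|x|/r)^{-k},\qquad\phi_r=\ell-v+\frac{\delta r}{k}\frac b{|b|},\qquad z_r=v+\chi_r\phi_r .$$

Then $|\phi_r|\le\delta(r+|x|)/k$ on $B_{2\rho}$, and

$$\nabla z_r=(1-\chi_r)\nabla v+\chi_r\nabla v(0)+\phi_r\otimes\nabla\chi_r .$$

On $B_\rho$ we have $|\nabla\chi_r|=k\chi_r/(r+|x|)$, so $|\nabla z_r|\le1$. Elsewhere $|\nabla z_r|\le1+Cr^k$. Hence $z_r/(1+Cr^k)\in K$, which gives $\int\chi_r\,w\cdot\phi_r\le C'r^{N+2}$.

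On the other hand, substitute $x=ry$ and use dominated convergence with the majorant $C(1+|y|)^{-N-1}$. We find that $r^{-N-1}\int\chi_r\,w\cdot\phi_r$ tends to a positive multiple of $\int(1+|y|)^{-k}dy$. This is a contradiction. □

The second property comes from the invariance of $K$ under the resolvent of the Laplacian. The argument goes back to Brezis and Stampacchia [2], and we include the version we need.

**Proposition 2.2** *Assume (a) with $\partial\Omega$ smooth. Let $u\in X_2$ be Lipschitz and let $v$ be its projection onto $K$ in $L^2$. Then $\int\nabla v\cdot\nabla(u-v)\ge0$.*

**Proof.** Solve $z-\epsilon\Delta z=v$, with the homogeneous Dirichlet condition if $K=K_1$ and the homogeneous Neumann condition if $K=B$. Then $z\in W^{3,r}$ for all finite $r$, and $P=|\nabla z|^2$ satisfies

$$\epsilon\Delta P\ge2\nabla z\cdot(\nabla z-\nabla v)\ge P-1 .$$

In the Neumann case, convexity gives $\partial_nP\le0$ on $\partial\Omega$.

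In the Dirichlet case, the function $d=\operatorname{dist}(\cdot,\mathbb R^N\setminus\Omega)$ is concave in $\Omega$, and $a\cdot v\le d$ for each unit vector $a$. The comparison principle gives $|z|\le d$. On $\partial\Omega$ we have $\nabla z=\partial_nz\otimes n$, so $P\le1$ there.

In both cases, testing with $(P-1)_+$ shows that $P\le1$, that is, $z\in K$. Therefore

$$0\le\int(u-v)\cdot(v-z)=\epsilon\int\nabla(u-v)\cdot\nabla z .$$

Since $\|z-v\|_2^2=\epsilon\int\nabla z\cdot\nabla(v-z)\le2\epsilon$, we have $\nabla z\rightharpoonup\nabla v$ as $\epsilon\to0$. The claim follows. □

Let $\Pi$ denote the projection onto the closed unit ball of matrices. From now on $c=1$ in setting (a). In setting (b) we put

$$H=(N-1)/R_0,\qquad\kappa=\exp(H\max d),\qquad c=\kappa+2 .$$

**Proposition 2.3** *Assume (b), or (a) with $\partial\Omega$ smooth. Let $u$ be smooth on $\overline\Omega$, with compact support if $K=K_1$, and put $e=(|\nabla u|-1)_+$. There is $v\in K$ such that, with $A=\{u\ne v\}$,*

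$$\int_A(1-|\nabla u|)_+\le c\int_Ae,\qquad\int|\Pi\nabla u-\nabla v|^2\le2c\int_Ae,\tag{1}$$

$$\int|\nabla(u-v)|^2\le c\int(|\nabla u|^2-1)_+ .\tag{2}$$

**Proof.** Consider first any Lipschitz $u$ and any $v\in K$ with $|\nabla v|=1$ a.e. on $A$. Off $A$ we have $\nabla u=\nabla v$ and $e=0$ a.e. On $A$ put $g=\nabla u\cdot\nabla v-1$. Then

$$g_+\le e,\qquad(1-|\nabla u|)_+\le g_-,\qquad|\Pi\nabla u-\nabla v|^2\le2(e-g).$$

The last inequality is checked separately for $|\nabla u|\le1$ and $|\nabla u|>1$. Consequently, (1) holds with a constant $\lambda\ge1$ in place of $c$ whenever

$$\int_Ag_-\le\lambda\int_Ag_+ .\tag{3}$$

*Setting (a).* Let $v$ be the $L^2$ projection of $u$. Propositions 2.1 and 2.2 give $|\nabla v|=1$ a.e. on $A$ and $\int_Ag\ge0$. This is (3) with $\lambda=1$. Also $|\nabla(u-v)|^2=|\nabla u|^2-1-2g$ on $A$, which gives (2). Only the Lipschitz continuity of $u$ was used.

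*Setting (b).* In $\Omega$, the function $d+R_0$ is the infimum of $|x-y|$ over the centres $y$ of exterior balls of radius $R_0$. Hence $\Delta d\le H$ in the sense of distributions. Testing with $\exp(-Hd)(\pm u-d)_+$ gives

$$\int\exp(-Hd)\,\nabla d\cdot\nabla(\pm u-d)_+\ge0 .$$

Put $u_1=\max(-d,\min(u,d))$ and $A_1=\{u\ne u_1\}$. Then $|\nabla u_1|=1$ a.e. on $A_1$, and the last inequality gives (3) for the pair $(u,u_1)$ with $\lambda=\kappa$. So (1) holds for this pair, with constant $\kappa$ and integral $I_1=\int_{A_1}e$.

Extend $u_1$ by zero to a ball containing $\overline\Omega$. Let $v$ be its $L^2$ projection onto the 1-Lipschitz functions on that ball. Truncating $v$ between $-d$ and $d$ keeps it 1-Lipschitz and does not increase $|u_1-v|$. By uniqueness $|v|\le d$, so $v\in K_1$. By setting (a), (1) holds for $(u_1,v)$ with constant $1$ and integral $I_2=\int_{\Omega\setminus A_1}e$.

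Adding the estimates for the two pairs gives the first inequality in (1). The triangle inequality gives

$$\|\Pi\nabla u-\nabla v\|_2\le\sqrt{2\kappa I_1}+\sqrt{2I_2}\le\Big(2(\kappa+1)\int e\Big)^{1/2}.$$

Finally, $|\nabla u-\Pi\nabla u|=e$ and $e^2+2e=(|\nabla u|^2-1)_+$. So (2) follows by the Cauchy–Schwarz inequality. □

**Theorem 2.1** *For all $u\in X_2$ and $\gamma\ge0$,*

$$\operatorname{dist}_2(u,K)\le\frac\gamma2+\Big(c\int(|\nabla u|^2-1-\gamma)_+\Big)^{1/2}.\tag{4}$$

**Proof.** In the situation of Proposition 2.3, apply (2) to $u/\sqrt{1+\gamma}$. Each element of $\sqrt{1+\gamma}\,K$ lies within $\gamma/2$ of $K$, so (4) follows.

For a nonsmooth convex $\Omega$, take $u$ smooth on $\mathbb R^N$, with compact support in $\Omega$ if $K=K_1$. Approximate $\Omega$ by smooth convex domains, from inside if $K=K_1$ and from outside if $K=B$, and pass to the limit. Both sides of (4) are continuous on $X_2$, so density completes the proof. □

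## 3 The distance to $K$ in $W^{1,p}$

We begin with the upper estimate.

**Theorem 3.1** *For $1\le p<\infty$ and $u\in X_p$,*

$$\operatorname{dist}_p(u,K)\le E_p(u)+5c\,E_p(u)^{\theta(p)} .$$

**Proof.** The approximation used for Theorem 2.1 reduces us to the situation of Proposition 2.3. Write $E=E_p(u)$. The case $E=0$ is trivial, and for $E\ge1$ we compare $u$ with $0\in K$.

Otherwise put $\gamma=E^{\theta(p)}$ and $L=1+\gamma\le2$, and apply (1) to $u/L$. We obtain $v\in LK$ with the following properties. The field $r=L\,\Pi(\nabla u/L)-\nabla v$ satisfies $|r|\le4$ and vanishes a.e. off $A=\{u\ne v\}$. With $e=(|\nabla u|-1)_+$,

$$\int_A(L-|\nabla u|)_+\le c\int_A(e-\gamma)_+,\qquad\int|r|^2\le4c\int(e-\gamma)_+\le4c\,\gamma^{1-p}E^p .$$

Comparison with $v/L$ gives $\operatorname{dist}_p(u,K)\le E+\gamma+\|r\|_p$. It remains to show that $\|r\|_p\le4c\gamma$.

If $p\ge2$, then $E^p=\gamma^{2p-1}$, so $\|r\|_p^p\le4^{p-1}c\,\gamma^p$.

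If $p<2$, we use the pointwise inequality $\gamma\le(L-|\nabla u|)_++\min(e,\gamma)$. It gives

$$\gamma|A|\le c\int_Ae\le cE|A|^{1-1/p},$$

so $|A|\le(cE/\gamma)^p$. By Hölder's inequality,

$$\|r\|_p\le\|r\|_2|A|^{1/p-1/2}\le2cE/\sqrt\gamma=2c\gamma .$$

□

The next result shows that no larger exponent is possible.

**Theorem 3.2** *Let $\Omega$ be any bounded domain in $\mathbb R^N$, $N\ge2$, and let $1\le p<\infty$. There are a constant $C$ and, for all small $\gamma>0$, Lipschitz maps $u_\gamma$ with compact support in $\Omega$ such that*

$$E_p(u_\gamma)\le C\gamma^{1/\theta(p)},\qquad\operatorname{dist}_p(u_\gamma,K_1)\ge\operatorname{dist}_p(u_\gamma,B)\ge\gamma/C .$$

**Proof.** It suffices to treat $m=1$, taking the other components equal to zero. After a translation and a dilation, $\Omega$ contains a large ball centred at $0$. Truncating $x_1$ between two cones gives a compactly supported $u_0\in K_1$ with $u_0=x_1$ on $(-2,2)^N$.

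Write $x=(y,x_N)$. Choose $\chi\in C_c^\infty((-2,2)^{N-1})$ with $0\le\chi\le1$ and $\chi=1$ on $(-1,1)^{N-1}$. For small $\delta$ let $S=(-1,1)^{N-1}\times(-\delta,\delta)$. Fix a nonzero $\zeta\ge0$ in $C_c^\infty((-1,1)^{N-1})$, and let $\langle\cdot\rangle$ be the mean over $S$ with weight $\zeta(y)$.

For $w\in W^{1,p}(\Omega)$ and measurable $W\subset S$ we have

$$|\langle\partial_1w\rangle|\le C\|\nabla w\|_p,\qquad\langle1_W|\nabla w|\rangle\le C\delta^{-1}|W|^{1-1/p}\|\nabla w\|_p ,\tag{5}$$

with $C$ independent of $\delta$. The second bound is Hölder's inequality. For the first, the function $h(x_N)=\int\zeta\,\partial_1w\,dy$ has derivative $-\int\partial_1\zeta\,\partial_Nw\,dy$. Its norm in $W^{1,1}(-1,1)$, and hence its supremum, is at most $C\|\nabla w\|_p$.

*Case $p\le2$.* Take $\delta=\gamma^{p/2}\le\sqrt\gamma$ and

$$u_\gamma=u_0+\sqrt\gamma\,\chi(y)(\delta-|x_N|)_+ .$$

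Then $|\nabla u_\gamma|\le1+C\gamma$, and the constraint holds outside a set of measure $C\delta$. So $E_p(u_\gamma)\le C\gamma^{3/2}$.

Let $z\in B$ and $w=u_\gamma-z$. On $S$ we have $2\nabla u_\gamma\cdot\nabla w\ge|\nabla u_\gamma|^2-1=\gamma$. Hence $\gamma/2\le\partial_1w+\sqrt\gamma|\nabla w|$ there. By (5),

$$\gamma/2\le C(1+\sqrt\gamma\,\delta^{-1/p})\|\nabla w\|_p=2C\|\nabla w\|_p .$$

*Case $p>2$.* Take $\delta=\gamma^{p-1}$. Let $s$ be Lipschitz and $\delta$-periodic with $s(0)=0$, with slope $-1$ on a fraction $\gamma/(1+\gamma)$ of each period and slope $\gamma$ on the rest. Then $|s|\le\gamma\delta$. Choose $\eta\in C_c^\infty(-2,2)$ with $0\le\eta\le1$ and $\eta=1$ on $(-1,1)$, and put

$$u_\gamma=u_0+\chi(y)\,\eta(x_N/\delta)\,s(x_1).$$

Again $|\nabla u_\gamma|\le1+C\gamma$, and $E_p(u_\gamma)\le C\gamma\delta^{1/p}=C\gamma^{2-1/p}$.

The set $W=S\cap\{s'=-1\}$ has measure at most $C\gamma\delta$. For $z\in B$ and $w=u_\gamma-z$, we have $\partial_1w\ge\gamma$ on $S\setminus W$. Thus $\gamma\le\partial_1w+1_W(\gamma+|\nabla w|)$ on $S$. Since $\delta^{-1}(\gamma\delta)^{1-1/p}=1$, (5) gives $\gamma\le C\gamma^2+C\|\nabla w\|_p$. □

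**Remark 3.1** Theorem 3.1 does not extend to all Lipschitz domains. Let

$$\Omega=\{|x|<4\}\setminus\{x_1\le-|(x_2,\dots,x_N)|\},$$

and let $\Sigma$ be the set of unit vectors within the angle $\pi/6$ of the positive $x_1$ axis. For small $t$ put $u=\min\{2d,(1+t-\operatorname{dist}(\cdot,\Sigma))_+\}$. The constraint fails only within distance $Ct$ of the vertex, so $E_p(u)\le Ct^{N/p}$. But $u=d+t$ on the sector $\{r\sigma\mid\sigma\in\Sigma,\ 1/2<r<1\}$, while every element of $K_1$ is at most $d$. By Poincaré's inequality $\operatorname{dist}_p(u,K_1)\ge t/C$. So the exponent for this domain is at most $p/N$.

As an application we obtain a penalization rate that needs no Lagrange multiplier. Let $F\in H^1_0$ represent the load $f\in H^{-1}$, and put $J(z)=\frac12\|\nabla(z-F)\|_2^2$. The stress function $u$ minimizes $J$ on $K_1$. Let $u_\varepsilon$ minimize $J+E_2^2/\varepsilon$ on $H^1_0$, and let $G_\varepsilon\ge0$ be the difference of the two minimal values.

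**Corollary 3.1** *If $\|\nabla F\|_2\le R$ and $0<\varepsilon\le1$, then*

$$\tfrac12\|\nabla(u-u_\varepsilon)\|_2^2\le G_\varepsilon\le C(R,c)\,\varepsilon^{1/2}.$$

*For each small $\varepsilon$ there is $F$ with $\|\nabla F\|_2\le2$ and $G_\varepsilon\ge\varepsilon^{1/2}/C(\Omega)$.*

**Proof.** The first inequality follows from strong convexity. Comparison with $0$ gives $E:=E_2(u_\varepsilon)\le R$ and $\operatorname{dist}_2(F,K_1)\le R$. By the triangle inequality and Theorem 3.1,

$$J(u)-J(u_\varepsilon)\le R\operatorname{dist}_2(u_\varepsilon,K_1)\le CE^{2/3}.$$

Hence $G_\varepsilon\le CE^{2/3}-E^2/\varepsilon\le C'\varepsilon^{1/2}$.

For the lower bound, let $y$ be the map $u_\gamma$ of Theorem 3.2 with $p=2$. Let $z$ be its $H_0^1$ projection onto $K_1$, and $D=\|\nabla(y-z)\|_2$. For small $\gamma$ we have $\gamma/C\le D\le1$. The projection of $F=z+(y-z)/D$ is again $z$, so

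$$G_\varepsilon\ge\tfrac12-\tfrac12(1-D)^2-C\gamma^3/\varepsilon\ge\gamma/(2C)-C\gamma^3/\varepsilon .$$

Take $\gamma$ to be a small multiple of $\varepsilon^{1/2}$. □

## 4 The first tangent cone to $K$ in $H^1$

Since $K$ is convex, $\operatorname{dist}_p(u+tv,K)/t$ is nondecreasing in $t$, and $T'_p(u)$ is the closure of $\bigcup_{t>0}(K-u)/t$. Every $v\in(K-u)/t$ satisfies

$$2\nabla u\cdot\nabla v\le q/t .\tag{6}$$

In particular $T'_p(u)\subset\mathcal L_p(u)$. For the converse direction we use the following criterion, in which $\psi=\nabla u\cdot\nabla v$.

**Proposition 4.1** *Let $u\in K$ and $v\in X_2$. Then $v\in T'_2(u)$ provided that, for every $\epsilon>0$,*

$$\liminf_{t\downarrow0}\frac1{t^2}\int\big(2t(\psi-\epsilon)-q\big)_+=0 .$$

**Proof.** We have

$$\big(|\nabla(u+tv)|^2-1-3\epsilon t\big)_+\le\big(2t(\psi-\epsilon)-q\big)_++t^2|\nabla v|^2\,1_{\{t|\nabla v|^2>\epsilon\}} .$$

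The last term has integral $o(t^2)$. By (4) with $\gamma=3\epsilon t$, the limit of $\operatorname{dist}_2(u+tv,K)/t$ is at most $3\epsilon/2$. □

It follows that the condition of Proposition 1.1 remains sufficient for directions with unbounded gradient.

**Theorem 4.1** *For every $u\in K$, the cone $T'_2(u)$ is the closure in $X_2$ of*

$$\{v\in X_2\mid\|1_{Q_n}(\nabla u\cdot\nabla v)_+\|_\infty\to0\}.$$

**Proof.** By (6), this set contains each $(K-u)/t$. Conversely, let $v$ belong to it and fix $\epsilon>0$. Choose $n$ such that $\psi\le\epsilon$ a.e. on $Q_n$. Off $Q_n$ we have $2t\psi-q\le t^2\psi^2/q\le nt^2\psi^2$. Hence

$$\big(2t(\psi-\epsilon)-q\big)_+\le nt^2\psi^2\,1_{\{2t\psi>1/n\}}\quad\text{a.e. in }\Omega .$$

Proposition 4.1 applies by dominated convergence. □

The closure can be computed when the sets $Q_n\setminus Z$ shrink fast enough. The hypothesis below is in the spirit of Zhikov's density criterion for weighted Sobolev spaces [12].

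**Theorem 4.2** *Let $u\in K$ satisfy $\int_{\{q>0\}}\exp(a/q)<\infty$ for some $a>0$. Then $T'_2(u)=\mathcal L_2(u)$. This holds in particular if $|\nabla u|=1$ a.e.*

**Proof.** Let $v\in\mathcal L_2(u)$. We estimate $t^{-2}\int(2t\psi-q)_+$, whose integrand vanishes on $Z$. For small $t$ put

$$s=\frac a{4\log(1/t)},\qquad M=\frac s{2t}.$$

The set $\{0<q<s\}$ has measure at most $Ct^4$. By the Cauchy–Schwarz inequality it contributes $O(t)$. The set $\{q\ge s\}$ contributes at most

$$\frac2t\int_{\{\psi>M\}}\psi=\frac4s\,h(M)\le C\,h(M)\log M,\qquad\text{where }h(M)=M\int_{\{\psi>M\}}\psi .$$

Now $\int_0^\infty h(M)\,dM/M=\|\psi_+\|_2^2<\infty$, so $\liminf_{M\to\infty}h(M)\log M=0$. As $t\downarrow0$, the parameter $M$ takes all large values. Proposition 4.1 gives $v\in T_2'(u)$. □

**Remark 4.1** Under this hypothesis, the bipolar theorem identifies the normal cone to $K_1$ at $u$. It is the closure in $H^{-1}$ of $\{-\operatorname{div}(\lambda\nabla u)\mid\lambda\in L^2,\ \lambda\ge0,\ \lambda q=0\}$.

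## 5 Tangent cones smaller than the linearized cone

In Theorems 5.1 and 5.2 the bounded domain $\Omega$ is arbitrary. As before, it suffices to take $m=1$.

We use the standard pyramid construction; see [3]. Suppose that $0$ is interior to the convex hull of finitely many vectors $b_j$. Then $(\min_j(1+b_j\cdot x))_+$ is supported on a bounded polytope. By Vitali's theorem, disjoint scaled translates of this polytope fill any bounded open set $U$ up to a null set. This gives a Lipschitz function $\phi$ which vanishes outside $U$ and has $\int_U\nabla\phi=0$. Up to a null set, $U$ is a countable union of disjoint open polytopes on each of which $\nabla\phi$ is one of the $b_j$. We call $\phi$ a *pyramid function* on $U$, and these polytopes its *cells*.

**Proposition 5.1** *Let $1<r<\infty$, $0\le\tau'<\tau\le1/4$, and $a\in\mathbb R^N$ with $|a|^2=1-\tau$. There is a pyramid function $\phi$ on $U$ such that*

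$$|a+\nabla\phi|^2=1-\tau'\ \text{ a.e. in }U,\qquad\int_U|\nabla\phi|^r\le C_r\,\tau^{\max(1,r/2)}|U| .$$

**Proof.** Put $\rho=\sqrt{1-\tau'}$ and $\hat a=a/|a|$. Let $f_1,\dots,f_{N-1}$ be an orthonormal basis of $a^\perp$. For $0\le h<|a|$ we use the vectors

$$b_0=\rho\hat a-a,\qquad b_{\pm j}=h\hat a\pm\sqrt{\rho^2-h^2}\,f_j-a .$$

Their convex hull has $0$ in its interior, and $|b_0|\le\tau$.

If $r\ge2$, take $h=|a|-\tau$. Then $|b_{\pm j}|^2\le3\tau$.

If $r<2$, take $h=0$. Then $|b_{\pm j}|\le2$ and $b_{\pm j}\cdot\hat a\le-1/2$. Since $\nabla\phi$ has mean zero, it differs from $b_0$ on a fraction at most $2\tau$ of $U$. □

The next construction is of staircase type, in the manner of [6]. It builds a point $u$, a direction $v$ and approximate multipliers together.

**Theorem 5.1** *Let $1<p<\infty$, $p\ne2$. There are $u\in K_1$ and $v\in W^{1,p}_0(\Omega)$ with $|\nabla u|=1$ and $\nabla u\cdot\nabla v\le0$ a.e., such that*

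$$\operatorname{dist}_p(u+tv,B)\ge t/C\qquad\text{for all }t>0 .\tag{7}$$

**Proof.** Let $p'=p/(p-1)$. Since $p\ne2$, we can choose $\beta$ strictly between $2/p$ and $1/(p-1)$. Put $\tau_k=2^{-2-\beta k}$. For a vector field $\sigma$ write

$$\|\sigma\|_*=\sup\Big\{\int\sigma\cdot\nabla z\ \Big|\ z\in W^{1,p}(\Omega),\ \|\nabla z\|_p\le1\Big\}\le\|\sigma\|_{p'} .$$

Let $u_0=v_0$ be a pyramid function on $\Omega$ with $|\nabla u_0|^2=1-\tau_0$, and let $U_0$ be the union of its cells. We construct $u_k\in K_1$, Lipschitz functions $v_k$ and decreasing sets $U_k$ with $|U_k|=2^{-k}$. Each $U_k$ is a disjoint union of cells on which $u_0$ and $u_k$ are affine and

$$|\nabla u_k|^2=1-\tau_k,\qquad\nabla v_k=\nabla u_0 .$$

We put $\sigma_k=2^k1_{U_k}\nabla u_k$.

*1°. Concentration of $\sigma_k$.* In each cell of $U_k$ choose orthonormal coordinates with the first axis along $\nabla u_k$. Fill the cell, up to a null set, with disjoint translates of boxes $(0,\ell)\times(-\delta\ell,\delta\ell)^{N-1}$, where $\ell$ varies and $\delta=\delta_k$ is small. Let $V_k$ be the union of the half-boxes $\{x_2>0\}$, and $W_k$ the union of the half-boxes $\{x_2<0\}$. Put $\sigma'_k=2^{k+1}1_{V_k}\nabla u_k$.

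On one box consider

$$\Psi=\min(x_1,\ell-x_1,\delta\ell)\Big(1-\frac{|x_2|}{\delta\ell}\Big).$$

The field $(-\partial_2\Psi,\partial_1\Psi,0,\dots,0)$ is orthogonal to all gradients on the box. It equals $(\operatorname{sgn}x_2,0,\dots,0)$ outside a fraction $2\delta$ of the box, and the difference has norm at most $2$. Therefore

$$\|\sigma'_k-\sigma_k\|_*\le2^{k+1}(2\delta)^{1/p'} .$$

We choose $\delta_k$ so that this is at most $2^{-k}$.

*2°. The next functions.* Apply Proposition 5.1 on each half-box, with $a=\nabla u_k$ and $\tau=\tau_k$.

- On the half-boxes of $V_k$ take $r=p'$ and $\tau'=\tau_{k+1}$. Call the sum of the resulting functions $\phi_k$.
- On those of $W_k$ take $r=p$ and $\tau'=0$. Call the sum $\omega_k$.

Let $U_{k+1}$ be the union of the cells of $\phi_k$, and set

$$u_{k+1}=u_k+\phi_k+\omega_k,\qquad v_{k+1}=v_k-\frac2{\tau_k}\,\omega_k .$$

Then $\sigma_{k+1}-\sigma_k'=2^{k+1}\nabla\phi_k$, and

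$$\|2^{k+1}\nabla\phi_k\|_{p'}^{p'}\le C\,2^{k(p'-1)}\tau_k^{\max(1,p'/2)},\qquad\|\nabla(v_{k+1}-v_k)\|_p^p\le C\,2^{-k}\tau_k^{\max(1,p/2)-p}.$$

Both bounds decay geometrically. For $p>2$ this is because $1/(p-1)<\beta<2/p$, and for $p<2$ because $2/p<\beta<1/(p-1)$. Hence

$$\sup_k\|\sigma_k\|_*<\infty,\qquad v_k\to v\ \text{ in }W_0^{1,p}.\tag{8}$$

*3°. The limit.* The sets $W_k$ cover $\Omega$ up to a null set, and nothing changes on $W_k$ after step $k$. So $u_k$ converges in $W^{1,p}_0$ to some $u\in K_1$ with $|\nabla u|=1$ a.e.

On $W_k$ write $a=\nabla u_k$ and $b=\nabla\omega_k$. Since $|a+b|=1$, we have $2(a+b)\cdot b=\tau_k+|b|^2$. Therefore

$$\nabla u\cdot\nabla v=(a+b)\cdot\Big(\nabla u_0-\frac2{\tau_k}b\Big)\le0 .\tag{9}$$

*4°. The lower bound.* For $j\ge k$, the gradients of $\phi_j$ and $\omega_j$ have mean zero on every cell of $U_k$, where $\sigma_k$ is constant. Hence

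$$\int\sigma_k\cdot\nabla u=\int\sigma_k\cdot\nabla u_k=1-\tau_k,\qquad\int\sigma_k\cdot\nabla v=\int\sigma_k\cdot\nabla u_0=1-\tau_0 .$$

The last equality follows by induction. Indeed, on each box of step $j$ the gradient $\nabla u_0$ is constant, and $\sigma_j$ and $\sigma_{j+1}$ have the same integral.

For $z\in B$ we have $\int\sigma_k\cdot\nabla z\le\int|\sigma_k|\le1$. By (8),

$$t(1-\tau_0)-\tau_k\le\int\sigma_k\cdot\nabla(u+tv-z)\le C\|\nabla(u+tv-z)\|_p .$$

Letting $k\to\infty$ gives (7). □

A variant shows that the hypothesis of Theorem 4.2 cannot be replaced by any power decay of $|Q_n\setminus Z|$.

**Theorem 5.2** *Let $0<\alpha<1/2$. There are $u\in K_1$ with $\int_{\{q>0\}}\exp(q^{-\alpha})<\infty$ and $v\in H_0^1(\Omega)$ with $\nabla u\cdot\nabla v\le0$ a.e. on $Z$, such that (7) holds with $p=2$.*

**Proof.** Choose $\beta>1$ with $2\alpha\beta<1$. Repeat the preceding construction with $p=2$ and

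$$\tau_k=2^{-k-2}(k+1)^{-\beta},\qquad s_k=\tfrac14(k+1)^{-2\beta}.$$

The only other change is that $\omega_k$ is now built from the vectors

$$b_0=(1-|a|)\hat a,\qquad b_{\pm j}=s_k(-\hat a\pm f_j).$$

Then $|a+b_0|=1$ and $|a+b_{\pm j}|^2\le1-s_k$. The vectors $b_{\pm j}$ occupy a fraction at most $\tau_k/s_k$ of $W_k$. It follows that

$$\|\nabla(v_{k+1}-v_k)\|_2^2\le C2^{-k}(1+s_k/\tau_k),\qquad\|2^{k+1}\nabla\phi_k\|_2^2\le C2^k\tau_k .$$

Both bounds are $O((k+1)^{-\beta})$, and hence summable. The fields $\nabla(v_{k+1}-v_k)$ live on disjoint sets. The fields $\nabla\phi_k$ are mutually orthogonal, by the mean value property in 4°. So (8) holds, and 4° gives (7).

On $W_k\cap Z$ we have $b=b_0$, and (9) holds. On $W_k\setminus Z$ we have $q\ge s_k$. Finally, $\sum_k2^{-k}\exp(s_k^{-\alpha})<\infty$ because $2\alpha\beta<1$. □

Combining Theorems 4.2 and 5.1, we arrive at the following statement.

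**Theorem 5.3** *Assume (a) or (b), and let $1<p<\infty$. The following are equivalent:*

*(i) $T'_p(u)=\{v\in X_p\mid\nabla u\cdot\nabla v\le0\text{ a.e.}\}$ for every $u\in K$ with $|\nabla u|=1$ a.e.;*

*(ii) $p=2$.*

By Proposition 1.1, for $m=1$ and $K=B$ the formula in (i) holds again at $p=\infty$.

## 6 Second tangent set to $K$ in $H^1$

The estimate (4) also applies at second order. It yields a counterpart of Theorems 4.1 and 4.2 of [1] in the energy norm.

**Theorem 6.1** *Let $u\in K$, and suppose that $q\ge q_0$ a.e. outside $Z$ for some constant $q_0>0$. Let $v\in X_2$ be Lipschitz, with $\nabla u\cdot\nabla v=0$ a.e. on $Z$. Then*

$$T''_2(u,v)=\{w\in X_2\mid\nabla u\cdot\nabla w+|\nabla v|^2\le0\ \text{ a.e. on }Z\}.$$

**Proof.** Let $w\in T_2''(u,v)$ and $t_n\downarrow0$. There are $w_n$ with $\nabla w_n\to\nabla w$ in $L^2$ and $u+t_nv+\frac{t_n^2}2w_n\in K$. On $Z$ the constraint reads

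$$\nabla u\cdot\nabla w_n+\big|\nabla v+\tfrac{t_n}2\nabla w_n\big|^2\le0 .$$

Passing to an a.e. convergent subsequence gives the first inclusion.

Conversely, let $w$ satisfy the pointwise condition. Put $u_t=u+tv+\frac{t^2}2w$ and fix $\epsilon>0$. On $Z$,

$$|\nabla u_t|^2-1\le t^3\|\nabla v\|_\infty|\nabla w|+\tfrac14t^4|\nabla w|^2 .$$

Outside $Z$ we have $|\nabla u_t|\le1-q_0/4+\frac{t^2}2|\nabla w|$ for small $t$. Hence there are $C_\epsilon,c_\epsilon>0$ such that, for small $t$,

$$\big(|\nabla u_t|^2-1-\epsilon t^2\big)_+\le C_\epsilon\,t^4|\nabla w|^2\,1_{\{t|\nabla w|>c_\epsilon\}}\quad\text{a.e. in }\Omega .$$

The right-hand side has integral $o(t^4)$. By (4) with $\gamma=\epsilon t^2$, we get $\operatorname{dist}_2(u_t,K)\le\epsilon t^2/2+o(t^2)$. Since $\epsilon$ is arbitrary, $w\in T''_2(u,v)$. □
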